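\documentclass[12pt]{article}
\usepackage{amsthm,amsmath,amssymb,bm}
\usepackage[authoryear,round]{natbib}
\usepackage[margin=1in]{geometry}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}{Corollary}[theorem]

\newcommand{\cC}{\mathcal{C}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bR}{\bm{R}}
\newcommand{\bpi}{\boldsymbol{\pi}}
\newcommand{\hpi}{\hat{\boldsymbol{\pi}}}
\newcommand{\lmin}{\lambda_{\min}^{(n)}}
\newcommand{\lmax}{\lambda_{\max}^{(n)}}
\newcommand{\BIC}{\mathrm{BIC}}
\newcommand{\ind}{\mathbf{1}}

\title{\bf A Simple Proof of Model Selection Consistency for
Sparse Markov Models Fitted by Convex Clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

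\begin{abstract}
A sparse Markov model groups the histories of a higher-order Markov chain
according to their transition probabilities. Majumder, Lahiri and Martin estimate
the groups by convex clustering, tune the penalty by BIC, and show that the true
grouping is selected with probability tending to one. We give a short,
self-contained proof of their theorem. Exact recovery by convex clustering is
obtained by averaging the solution within each true group. The BIC comparison is
then deterministic once a single sum of squares is small, and Markov's inequality
shows that it usually is. The argument needs no dual certificate, no limit theorem
for Markov chains and no nesting of the solution path. Applying the
Azuma--Hoeffding inequality to the same sum of squares gives their exponential
recovery bound at every sample size, as well as almost sure consistency.
\end{abstract}

\noindent{\it Keywords:} BIC, convex clustering, exact recovery, higher-order
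Markov chain.

\section{Introduction}

Consider a Markov chain $\{X_t\}$ of order $m$ on an alphabet $\Sigma$ of $d$
letters. Each of its $d^m$ histories carries a transition probability vector, which
is too many to estimate separately unless $m$ is small. In a Sparse Markov Model
(SMM), the histories fall into unknown groups $\cC_1,\ldots,\cC_{k_0}$, and
\begin{equation}\label{smm}
P\big(X_{t+1}=a\,\big|\,X_1,\ldots,X_t\big)=R_{\alpha,a}
\quad\text{whenever }(X_t,\ldots,X_{t-m+1})\in\cC_\alpha .
\end{equation}
The context trees of \citet{rissanen} and \citet{buhlmann} correspond to special
groupings. Arbitrary ones were introduced by \citet{garcia}, who showed that
minimizing BIC over all partitions of $\Sigma^m$ is strongly consistent. There are
far too many partitions to search. \citet{mlm}, henceforth MLM, therefore apply
convex clustering to the empirical transition vectors and minimize BIC only along
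the solution path. Their main theorem (Theorem 3.5) says that a tuning parameter in
an explicit interval $(\lmin,\lmax)$ wins the BIC comparison with probability
tending to one. A companion result (Theorem 3.4) says that the interval is empty
with exponentially small probability.

The existing proof has two parts. The first, that the interval yields the true
partition, is a theorem of \citet{sun}, extending \citet{panahi}. It is proved by
solving an auxiliary problem for the group centroids, building a dual certificate
from its subgradients, and verifying the optimality conditions. Recovery intervals
for other criteria are given by \citet{yagishita} and \citet{koo}. The second part
is the BIC comparison. MLM treat the path as nested. They exclude finer partitions
by the $\chi^2$ limit of the likelihood ratio and a $\chi^2$ tail bound, and
coarser ones by ergodic limits and Jensen's inequality. \citet{garcia} study the
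merging of two groups, using ergodic limits and an almost sure deviation bound for
empirical transition probabilities.

In this paper we prove both parts directly, by means of three observations. First,
for $\lambda>\lmin$ the clustering criterion is lowered by averaging within the
true groups, so its minimizer is constant on them. Second, measured against the
model with no grouping, the true partition loses little likelihood. A competitor
either has more groups, and pays a larger penalty, or joins two histories with
different transition vectors, and fits badly. Third, a history that is visited often
passes a fixed share of its visits to each successor. This replaces the ergodic
theorem, and the only probability calculation left is a variance.

The tools are familiar ones. Bounding relative entropy by a $\chi^2$ distance is
standard in the study of BIC \citep{csiszar,garcia}. The balance between entries to
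and exits from a state is classical \citep{billingsley}, and martingale bounds for
transition counts are used by \citet{wolfer}, among others. The recovery interval
is that of \citet{sun}, and our argument for its upper endpoint is theirs, written
without subgradients. What we contribute is a shorter route to these conclusions.

Section \ref{sec_method} recalls the method. Section \ref{sec_results} states the
conditions and results, and Section \ref{sec_summary} is a summary. All proofs are
in the appendix.

\section{Methodology}\label{sec_method}

\subsection{Notation}

Fix $m\ge1$ and $d\ge2$, and label the histories $1,\ldots,p$, where $p=d^m$. Let
$Y_t$ be the label of $(X_t,\ldots,X_{t-m+1})$. The true partition is
$\cC=\{\cC_1,\ldots,\cC_{k_0}\}$, with group sizes $p_\alpha=|\cC_\alpha|$. A
history $j\in\cC_\alpha$ has transition vector
$\bpi_j=\bR_\alpha=(R_{\alpha,a})_{a\in\Sigma}$. A sample $X_1,\ldots,X_n$ with
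$n>m$ contains $N=n-m$ transitions. Put
$$
N_{j,a}=\sum_{t=m}^{n-1}\ind(Y_t=j,\ X_{t+1}=a),\qquad
N_j=\sum_a N_{j,a},\qquad
\hpi_j=(N_{j,a}/N_j)_{a\in\Sigma},
$$
taking $\hpi_j$ uniform if $N_j=0$. We write $\|\cdot\|$ for the Euclidean norm,
and we discard the null event on which some transition of probability zero occurs.

\subsection{Description of the Method}

Given $\lambda>0$ and weights $w_{i,j}\ge0$, which may depend on the data, let
$\bb^*(\lambda)$ minimize the strictly convex criterion
\begin{equation}\label{crit}
F(\bb)=\frac12\sum_{j=1}^p\|\hpi_j-\bb_j\|^2
+\lambda\sum_{i<j}w_{i,j}\|\bb_i-\bb_j\|
\end{equation}
over probability vectors $\bb_1,\ldots,\bb_p$. (The proofs are unchanged if the
$\bb_j$ range over $\mathbb{R}^d$.) The estimated partition $M_\lambda$ puts $i$
and $j$ together exactly when $\bb_i^*(\lambda)=\bb_j^*(\lambda)$.

\subsection{Selection of the Tuning Parameter}

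For a set $B$ of histories, let $N_{B,a}=\sum_{j\in B}N_{j,a}$,
$N_B=\sum_{j\in B}N_j$ and $\hat R_{B,a}=N_{B,a}/N_B$. A partition $M$ with $|M|$
groups has the score
$$
\BIC_n(M)=-2\sum_{B\in M}\sum_a N_{B,a}\log\hat R_{B,a}+|M|(d-1)\log n,
$$
where terms with $N_{B,a}=0$ are omitted. MLM choose $\lambda$ to minimize
$\BIC_n(\lambda)=\BIC_n(M_\lambda)$.

\section{Conditions and Theoretical Results}\label{sec_results}

\subsection{Conditions}

As in MLM, the chain $\{Y_t\}$ is assumed irreducible and the vectors
$\bR_1,\ldots,\bR_{k_0}$ distinct. The initial distribution is arbitrary, and
aperiodicity is not needed. The chain enters the proofs through three positive
constants:
$$
\delta=\min_{\alpha<\beta}\|\bR_\alpha-\bR_\beta\|,\qquad
\theta=\min\{R_{\alpha,a}:R_{\alpha,a}>0\},\qquad
c=\frac{\theta^{p}}{2p}.
$$
For the weights, write
$$
w_i^{(\beta)}=\sum_{j\in\cC_\beta}w_{i,j},\qquad
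\mu_{i,j}^{(\alpha)}=\sum_{\beta\ne\alpha}\big|w_i^{(\beta)}-w_j^{(\beta)}\big|,
\qquad
s_\alpha=\frac1{p_\alpha}\sum_{i\in\cC_\alpha}\sum_{j\notin\cC_\alpha}w_{i,j}.
$$
MLM impose the following conditions, taken from \citet{sun}.
\begin{itemize}
\item[(A1)] The weights are symmetric, and $w_{i,j}>0$ for distinct $i,j$ in the
same true group.
\item[(A2)] $p_\alpha w_{i,j}>\mu_{i,j}^{(\alpha)}$ for every $\alpha$ and all
distinct $i,j\in\cC_\alpha$.
\end{itemize}
Let $\mathcal P_\alpha$ be the set of pairs $i<j$ in $\cC_\alpha$, and let
$\hpi^{(\alpha)}=p_\alpha^{-1}\sum_{i\in\cC_\alpha}\hpi_i$. The endpoints of the
recovery interval are
$$
\lmin=\max_\alpha\max_{(i,j)\in\mathcal P_\alpha}
\frac{\|\hpi_i-\hpi_j\|}{p_\alpha w_{i,j}-\mu_{i,j}^{(\alpha)}},\qquad
\lmax=\min_{\alpha<\beta}
\frac{\|\hpi^{(\alpha)}-\hpi^{(\beta)}\|}{s_\alpha+s_\beta}.
$$
Here and below, an empty maximum is $0$, an empty minimum is $\infty$, $0/0=0$, and
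$x/0=\infty$ for $x>0$.

Two auxiliary results are needed. The first concerns the sum of squares
$$
T_n^2=\sum_{j,a}(N_{j,a}-\pi_{j,a}N_j)^2=\sum_j N_j^2\,\|\hpi_j-\bpi_j\|^2,
\qquad T_n\ge0,
$$
which is the only random quantity that we shall have to estimate.

\begin{proposition}\label{prop_counts}
For every $n>m$:
\begin{itemize}
\item[(a)] $E\,T_n^2\le N$.
\item[(b)] If $T_n+1\le cN/p$, then $N_j\ge cN$ and
$\|\hpi_j-\bpi_j\|\le T_n/(cN)$ for all $j$.
\item[(c)] $P\big(\max_{m<k\le n}T_k^2\ge x\big)\le 2pd\exp\{-x/(2pdN)\}$ for all
real $x$.
\end{itemize}
\end{proposition}

Part (c) serves only for the exponential bound and the almost sure statements. The
second auxiliary result is the recovery theorem of \citet{sun}, which we prove
afresh. It holds for every realization of the data.

\begin{proposition}\label{prop_recovery}
Under (A1) and (A2), $M_\lambda=\cC$ for every $\lambda\in(\lmin,\lmax)$.
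\end{proposition}

\subsection{Main Results}

We begin with a deterministic condition under which the true partition beats every
other partition, on the solution path or off it.

\begin{lemma}\label{lem_bic}
There is an $n_0$, depending only on the model \eqref{smm}, such that for
$n\ge n_0$, on the event
$$
A_n=\big\{T_n^2\le\tfrac14\,\theta cN\log n\big\},
$$
we have $\BIC_n(\cC)<\BIC_n(M)$ for every partition $M\ne\cC$.
\end{lemma}

The next two theorems carry the same numbers as in MLM. The first bounds the
probability that the recovery interval is nonempty.

\begin{theorem}\label{thm_interval}
Assume (A1) and (A2), and set
$$
\delta_1=\min_\alpha\min_{(i,j)\in\mathcal P_\alpha}
\big(p_\alpha w_{i,j}-\mu_{i,j}^{(\alpha)}\big),\qquad
\delta_2=\max_{\alpha<\beta}(s_\alpha+s_\beta).
$$
Let $0<\epsilon<\delta/(1+\delta_2/\delta_1)$. On the event
$E_n(\epsilon)=\{\max_j\|\hpi_j-\bpi_j\|<\epsilon/2\}$,
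\begin{equation}\label{window}
\lmin\le\frac{\epsilon}{\delta_1}<\frac{\delta-\epsilon}{\delta_2}\le\lmax .
\end{equation}
Moreover, for every $n>m$,
\begin{equation}\label{expbound}
P\big(\lmin<\lmax\big)\ge P\big(E_n(\epsilon)\big)
\ge1-3pd\exp\Big\{-\frac{c^2(n-m)\epsilon^2}{64p^3d}\Big\}.
\end{equation}
\end{theorem}

This is the bound of MLM, with their constants taken as $C_1^{(\alpha)}=3d$ and
$C_{2,j}=c^2/(64p^3d)$. They reach it through a normal approximation and the
Hanson--Wright inequality, whereas \eqref{expbound} involves no approximation. If
the weights are random, \eqref{window} holds at each point of $E_n(\epsilon)$ where
the hypotheses hold, and the bound on $P(E_n(\epsilon))$ does not involve the
weights at all.

We now come to the main theorem.

\begin{theorem}\label{thm_main}
With probability tending to one as $n\to\infty$, the following holds. For all
weights satisfying (A1) and (A2) and all $\lambda_0\in(\lmin,\lmax)$, we have
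$M_{\lambda_0}=\cC$ and
$$
\BIC_n(\lambda_0)<\BIC_n(\lambda)
\quad\text{for every $\lambda$ with }M_\lambda\ne M_{\lambda_0}.
$$
In fact, this holds almost surely for all sufficiently large $n$.
\end{theorem}

MLM state the comparison for one $\lambda$ at a time. Here one event serves for all
weights and tuning parameters, so these may be chosen from the data. Combining the
two theorems gives consistency of the whole procedure.

\begin{corollary}\label{cor}
Fix weights satisfying (A1) and (A2), and a set $\Lambda\subset(0,\infty)$ that
meets $(0,\delta/\delta_2)$. Almost surely, for all large $n$, every minimizer
$\hat\lambda$ of $\BIC_n$ over $\Lambda$ satisfies $M_{\hat\lambda}=\cC$.
\end{corollary}

Comparing $\cC$ with all partitions also removes the need for a nested path, which
weighted convex clustering does not always produce \citep{hocking}. Nesting can fail
even under (A1) and (A2). Take $d=m=2$, $\cC=\{\{1,2\},\{3,4\}\}$,
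$w_{1,2}=w_{3,4}=1$, and weight zero between the groups. Let the $\hpi_j$ have first
coordinates $0.1,\,0.6,\,0.4,\,0.9$, so that $\lmin<\lmax=\infty$. Until a pair
fuses, each of its first coordinates moves a distance $\lambda/\sqrt2$ towards the
other. At $\lambda=\sqrt2/10$ the four values are $0.2,\,0.5,\,0.5,\,0.8$, and
$M_\lambda=\{\{1\},\{2,3\},\{4\}\}$ is neither finer nor coarser than $\cC$.
Lemma \ref{lem_bic} covers such partitions with no extra work.

\section{Summary}\label{sec_summary}

The consistency theorem of MLM follows from an averaging inequality for the
clustering criterion, a two-case comparison of BIC scores, and the bound
$E\,T_n^2\le n-m$. One further inequality, that of Azuma and Hoeffding, gives the
exponential bound and almost sure consistency. As in MLM, the order and the alphabet
are fixed. The constant $c$ is crude, and we have not tried to make the bounds
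numerically useful.

\appendix
\section{Proof of Theorems}

\subsection{Proof of Proposition \ref{prop_counts}}

(a) By \eqref{smm},
$$
N_{j,a}-\pi_{j,a}N_j
=\sum_{t=m}^{n-1}\ind(Y_t=j)\big\{\ind(X_{t+1}=a)-\pi_{j,a}\big\}
$$
is a sum of $N$ martingale differences, each at most $1$ in absolute value. They
are uncorrelated, so
$E\,T_n^2=\sum_t\sum_{j,a}P(Y_t=j)\,\pi_{j,a}(1-\pi_{j,a})\le N$.

\medskip\noindent
(b) Suppose that $\pi_{i,a}>0$ and that history $i$ followed by the letter $a$
produces history $j$. Each such transition is followed by a visit counted in $N_j$,
unless it is the last transition of the sample. Hence
$$
N_j\ge N_{i,a}-1\ge\theta N_i-(T_n+1).
$$
Some history has at least $N/p$ visits, and by irreducibility every $j$ can be
reached from it in fewer than $p$ steps of this kind. Therefore
$$
N_j\ge\theta^pN/p-p(T_n+1)\ge2cN-cN=cN .
$$
The second claim follows from $N_j\|\hpi_j-\bpi_j\|\le T_n$.

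\medskip\noindent
(c) We may take $x>0$. The maximal Azuma--Hoeffding inequality
\citep{hoeffding,azuma} states that a martingale with $Z_0=0$ and
$|Z_k-Z_{k-1}|\le1$ satisfies $P(\max_{k\le N}|Z_k|\ge y)\le2e^{-y^2/(2N)}$ for
$y>0$. If $T_k^2\ge x$, one of the $pd$ martingales in (a) has reached
$y=\sqrt{x/(pd)}$ in absolute value. A union bound finishes the proof. \qed

\subsection{Proof of Proposition \ref{prop_recovery}}

Write $\bb=\bb^*(\lambda)$. Let $\bar\bb_\alpha$ be the average of the $\bb_i$ over
$\cC_\alpha$, and put $\bu_i=\bb_i-\bar\bb_\alpha$ for $i\in\cC_\alpha$. Since
$\bu_i=p_\alpha^{-1}\sum_{j\in\cC_\alpha}(\bb_i-\bb_j)$, we have
\begin{equation}\label{cov}
\sum_{i\in\cC_\alpha}y_i\bu_i
=\frac1{p_\alpha}\sum_{(i,j)\in\mathcal P_\alpha}(y_i-y_j)(\bb_i-\bb_j)
\end{equation}
for any scalars $y_i$. The same holds for vectors $y_i$, with inner products.

\medskip\noindent
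\underline{Step 1: each true group is fused.}
Replace every $\bb_i$ by the average of its group. The result is feasible, and $F$
changes in three ways.

The penalty inside $\cC_\alpha$ vanishes, which saves
$\lambda\sum_{\mathcal P_\alpha}w_{i,j}\|\bb_i-\bb_j\|$.

By \eqref{cov}, the squared error term on $\cC_\alpha$ increases by
$$
\sum_{i\in\cC_\alpha}\Big(\langle\hpi_i-\bar\bb_\alpha,\bu_i\rangle
-\tfrac12\|\bu_i\|^2\Big)
\le\frac1{p_\alpha}\sum_{\mathcal P_\alpha}\|\hpi_i-\hpi_j\|\,\|\bb_i-\bb_j\|.
$$

For $\alpha\ne\beta$, put
$\bv_{\alpha\beta}=\sum_{i\in\cC_\alpha}w_i^{(\beta)}\bu_i$. Summing over
$i\in\cC_\alpha$ and $j\in\cC_\beta$,
$$
\Big(\sum w_{i,j}\Big)(\bar\bb_\alpha-\bar\bb_\beta)
=\sum w_{i,j}(\bb_i-\bb_j)-\bv_{\alpha\beta}+\bv_{\beta\alpha}.
$$
By the triangle inequality, the penalty between these two groups increases by at
most $\lambda(\|\bv_{\alpha\beta}\|+\|\bv_{\beta\alpha}\|)$. By \eqref{cov} again,
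$$
\sum_{\beta\ne\alpha}\|\bv_{\alpha\beta}\|
\le\frac1{p_\alpha}\sum_{\mathcal P_\alpha}\mu_{i,j}^{(\alpha)}\|\bb_i-\bb_j\|.
$$

The total change cannot be negative, because $\bb$ is a minimizer. Thus
$$
0\le\sum_\alpha\frac1{p_\alpha}\sum_{\mathcal P_\alpha}
\Big\{\|\hpi_i-\hpi_j\|-\lambda\big(p_\alpha w_{i,j}-\mu_{i,j}^{(\alpha)}\big)\Big\}
\|\bb_i-\bb_j\|.
$$
By (A2) and $\lambda>\lmin$, every expression in braces is negative. Hence
$\bb_i=\bar\bb_\alpha$ for all $i\in\cC_\alpha$ and all $\alpha$.

\medskip\noindent
\underline{Step 2: different groups stay apart.}
Fix $\alpha$ and let $r=\|\hpi^{(\alpha)}-\bar\bb_\alpha\|$. Move the common value
$\bar\bb_\alpha$ a fraction $t\in(0,1)$ of the way to $\hpi^{(\alpha)}$, which is
again feasible. The squared error term falls by $p_\alpha r^2(t-t^2/2)$, while the
penalty rises by at most $\lambda p_\alpha s_\alpha tr$. Minimality gives
$r^2(1-t/2)\le\lambda s_\alpha r$, and letting $t\downarrow0$ gives
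$r\le\lambda s_\alpha$. So for $\alpha\ne\beta$ and $\lambda<\lmax$,
$$
\|\bar\bb_\alpha-\bar\bb_\beta\|
\ge\|\hpi^{(\alpha)}-\hpi^{(\beta)}\|-\lambda(s_\alpha+s_\beta)>0 .
$$
Together with Step 1, this shows that $M_\lambda=\cC$. \qed

\subsection{Proof of Lemma \ref{lem_bic}}

Let $\bu,\bv$ be probability vectors with $u_a=0$ whenever $v_a=0$. Their relative
entropy $D(\bu\,\|\,\bv)=\sum_{a:u_a>0}u_a\log(u_a/v_a)$ satisfies
\begin{equation}\label{kl}
\tfrac12\|\bu-\bv\|^2\le D(\bu\,\|\,\bv)\le\sum_{a:v_a>0}\frac{(u_a-v_a)^2}{v_a}.
\end{equation}
Indeed, $D=\sum_{a:v_a>0}f_a(u_a)$ with $f_a(x)=x\log(x/v_a)-x+v_a$. The lower
bound holds because $f_a(v_a)=f_a'(v_a)=0$ and $f_a''\ge1$ on $(0,1]$. The upper
bound follows from $\log z\le z-1$.

On $A_n$ we have $T_n/N\le\sqrt{(\log n)/N}$, which tends to zero. By Proposition
\ref{prop_counts}(b), for $n$ beyond a nonrandom threshold, $A_n$ implies
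\begin{equation}\label{good}
N_j\ge cN\quad\text{and}\quad\|\hpi_j-\bpi_j\|\le\delta/4
\qquad\text{for all }j.
\end{equation}
Adding $2\sum_{j,a}N_{j,a}\log\hat\pi_{j,a}$, which does not depend on $M$, turns
$\BIC_n(M)$ into
$$
H(M)=G(M)+|M|(d-1)\log n,\qquad
G(M)=2\sum_{B\in M}\sum_{j\in B}N_j\,D(\hpi_j\,\|\,\hat\bR_B).
$$
All terms of $G(M)$ are nonnegative. We show that $\cC$ is the only partition for
which $H$ is below $h_n=(k_0+1)(d-1)\log n$.

In $G(\cC)$, replacing $\hat\bR_{\cC_\alpha}$ by $\bR_\alpha$ adds
$2N_{\cC_\alpha}D(\hat\bR_{\cC_\alpha}\|\,\bR_\alpha)\ge0$. Hence, by \eqref{kl}
and \eqref{good},
$$
G(\cC)\le2\sum_jN_jD(\hpi_j\,\|\,\bpi_j)
\le\frac2\theta\sum_jN_j\|\hpi_j-\bpi_j\|^2
\le\frac{2T_n^2}{\theta cN}\le\frac12\log n,
$$
and so $H(\cC)<h_n$. Now let $M\ne\cC$.

\medskip\noindent
\underline{Case 1: $|M|>k_0$.} The penalty alone gives $H(M)\ge h_n$.

\medskip\noindent
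\underline{Case 2: $|M|\le k_0$.} A proper refinement of $\cC$ has more than $k_0$
groups, so some $B\in M$ contains histories $i,j$ from different true groups. By
\eqref{good}, $\|\hpi_i-\hpi_j\|\ge\delta/2$. Keeping only these two terms of
$G(M)$ and using \eqref{kl},
$$
H(M)\ge cN\big(\|\hpi_i-\hat\bR_B\|^2+\|\hpi_j-\hat\bR_B\|^2\big)
\ge\frac{cN}2\|\hpi_i-\hpi_j\|^2\ge\frac{cN\delta^2}8 .
$$
This exceeds $h_n$ for $n$ beyond a threshold that depends only on the model. \qed

\subsection{Proof of Theorem \ref{thm_interval}}

On $E_n(\epsilon)$, the triangle inequality gives $\|\hpi_i-\hpi_j\|<\epsilon$
within each true group, and
$\|\hpi^{(\alpha)}-\hpi^{(\beta)}\|>\delta-\epsilon>0$ for $\alpha\ne\beta$. These
yield the outer inequalities of \eqref{window}. The middle one restates the
condition on $\epsilon$. The first inequality of \eqref{expbound} follows.

For the second, observe that always
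$$
\max_j\|\hpi_j-\bpi_j\|\le\frac{2p(T_n+1)}{cN}.
$$
If $T_n+1\le cN/p$, this follows from Proposition \ref{prop_counts}(b), and
otherwise the right side exceeds $2$. Outside $E_n(\epsilon)$ we therefore have
$T_n+1\ge y$, where $y=cN\epsilon/(4p)$, and hence $T_n^2\ge y^2/2-1$. By
Proposition \ref{prop_counts}(c) and $pd\ge4$, this has probability at most
$$
2pd\,e^{1/(2pdN)}\,e^{-y^2/(4pdN)}
\le3pd\exp\Big\{-\frac{c^2N\epsilon^2}{64p^3d}\Big\},
$$
as required. \qed

\subsection{Proof of Theorem \ref{thm_main}}

Proposition \ref{prop_recovery} gives $M_{\lambda_0}=\cC$. By Lemma \ref{lem_bic},
the whole assertion then holds on $A_n$ for $n\ge n_0$. Markov's inequality and
Proposition \ref{prop_counts}(a) give
$$
P(A_n^c)\le\frac{4}{\theta c\log n}\longrightarrow0,
$$
which proves the theorem of MLM.

For the almost sure statement, note that $N\log n\ge r2^r/4$ when
$2^{r-1}<n\le2^r$ and $r$ is large. If $A_n$ fails for some $n$ in this range, then
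$\max_{m<k\le2^r}T_k^2\ge\theta c\,r2^r/16$. By Proposition \ref{prop_counts}(c),
this has probability at most $2pd\exp\{-\theta c\,r/(32pd)\}$, which is summable in
$r$. By the Borel--Cantelli lemma, almost surely $A_n$ holds for all large $n$.
\qed

\subsubsection{Proof of Corollary \ref{cor}}

Pick $\lambda_0\in\Lambda\cap(0,\delta/\delta_2)$, and then $\epsilon\in(0,\delta)$
with $\epsilon/\delta_1<\lambda_0<(\delta-\epsilon)/\delta_2$. By Theorem
\ref{thm_interval} and the Borel--Cantelli lemma, almost surely
$\lambda_0\in(\lmin,\lmax)$ for all large $n$. Now apply Theorem \ref{thm_main}.
\qed

\end{document}
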